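# Null Space Condition and Hidden Pseudo-Linearity of Maps with a Fixed Gradient Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-linear vector functions satisfy the null space condition, that is, $(\alpha,\phi,0)$-invexity. We ask when the converse holds after a change of variables. We answer this for $C^2$ maps whose gradients form, up to positive factors and a linear isomorphism, the same irreducible configuration of rank $r\ge2$ at every point. All such maps are locally pseudo-linear in suitable variables if and only if the configuration lies neither on a rational normal curve nor in two proper subspaces whose dimensions add up to at most $r+1$. In that case, the change of variables is global for proper maps on $R^r$. For irreducible configurations, we also find exactly when the signs of the increments determine such a map locally, up to a change of variables and increasing transformations of its components.

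**Key Words.** Null space condition, pseudo-linearity, generalized vector variational inequalities, multi-objective programming, rational normal curves.

## 1. Introduction

Pseudo-linear functions keep many features of linear programming (Refs. 1 and 2). The null space condition was introduced to obtain sufficient optimality conditions for composite problems (Refs. 3 and 4). Yang (Ref. 5) placed both notions in the class of $(\alpha,\phi,Q)$-invex functions, with a separate factor $\alpha_i$ for each component.

Let $X$ be a real Banach space, let $U\subset X$ be open, and let $f=(f_1,\dots,f_m):U\to R^m$ be differentiable. The map $f$ satisfies the *null space condition* on $U$ if, for all $x,y\in U$, there are $\alpha_i(x,y)>0$ and $\phi(y,x)\in X$ such that

$$f_i(y)-f_i(x)=\alpha_i(x,y)\langle f_i'(x),\phi(y,x)\rangle,\qquad i=1,\dots,m. \tag{1}$$

It is *pseudo-linear* if $U$ is convex and one can take $\phi(y,x)=y-x$.

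**Theorem 1.1.** See Ref. 5, Theorem 2.1. Pseudo-linearity implies the null space condition, and the null space condition implies V-invexity.

The null space condition is preserved by changes of variables, while pseudo-linearity is not. We therefore call a $C^2$ map $f$ *pseudo-linearizable at $x$* if, near $x$, we have $f=p\circ g$, where $g$ is a $C^2$ submersion into some $R^k$ and $p$ is pseudo-linear on an open convex neighborhood of $g(x)$. When does the null space condition force this?

In this paper, we answer the question for maps whose derivative has the same range at every point, up to positive diagonal scaling. Every map that is pseudo-linear on a whole space has this property. The range is described by the rows of one matrix $A$. For irreducible $A$, we prove that pseudo-linearizability is forced except for two explicit kinds of row configurations, and that it can fail for every configuration of these two kinds (Corollary 4.1). We then determine the irreducible matrices for which the signs of the increments alone fix the local form of $f$ (Theorem 5.1).

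Several lines of earlier work are related. Hidden convexity of scalar functions is studied in Ref. 6. The theorems on generalized associativity and on overlapping separable sets (Refs. 7 and 8) give our positive conclusion for the six forms

$$u_1,\quad u_2,\quad u_3,\quad u_1+u_2,\quad u_2+u_3,\quad u_1+u_2+u_3.$$

The same configuration is used to recover groups from matroids in Refs. 9 and 10. Those arguments need overlapping functional dependences among small groups of components. Our theorem also applies when any $r$ of the gradients are independent, $r$ being the rank of $A$.

The closest work concerns linear spaces of differential forms. Rational normal curves of integrable forms are the Veronese webs of Ref. 11. Integrability at $r+2$ points of such a curve implies integrability along all of it (Refs. 12 and 13). Large components of the variety of integrable forms have minimal degree (Ref. 14; see also Ref. 15). Here we treat finite configurations with no assumption of general position. As far as we know, the resulting classification is new.

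Two ingredients are known. The algebraic step is a dual form of the strong Castelnuovo lemma, proved by Green for points in general position (Ref. 16). Its general form was conjectured by Cavaliere, Rossi, and Valla and proved by Ghezzi (Ref. 17). The counterexamples use an argument from the classical converse of Abel's theorem (see Ref. 18). We prove both in the forms needed.

The paper is arranged as follows. Section 2 gives examples, definitions, and two lemmas on the null space condition. Section 3 contains the algebraic step. Section 4 proves the classification. Section 5 applies it to sign patterns and to a generalized vector variational inequality.

## 2. Null Space Condition and Gradient Configurations

We write $L_x=f'(x)X\subset R^m$. For $v\in R^m$, $\operatorname{sgn}v$ is the vector of signs of its coordinates, and $\operatorname{sgn}L=\{\operatorname{sgn}v:v\in L\}$. Condition (1) says that

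$$\operatorname{sgn}(f(y)-f(x))\in\operatorname{sgn}L_x .$$

A map is *proper* if preimages of compact sets are compact. We begin with three examples.

**Example 2.1. Pseudo-Linearity on a Whole Space.** Let $p:R^k\to R$ be pseudo-linear and nonconstant. By (1), its level sets are hyperplanes. They are disjoint, hence parallel. So $p=\psi\circ\ell$, with $\ell$ linear and $\psi'>0$. Conversely, every function of this form is pseudo-linear. Thus, a pseudo-linear map $R^k\to R^m$ has $L_x=D(x)\operatorname{Im}A$, where $A$ is fixed and $D(x)$ is positive diagonal.

**Example 2.2. Graphs.** Let $f(x)=(x,F(x))$ on $R^r$, where $F'(x)=D_1(x)BD_2(x)$, the matrix $B$ is fixed, and $D_1,D_2$ are positive diagonal. Then $f$ is proper, and $L_x$ is a positive diagonal scaling of the range of $\binom{I}{B}$.

**Example 2.3.** The map $(x_1,x_1e^{x_2})$ satisfies the null space condition on $R^2$, although its rank drops where $x_1=0$. So the null space condition alone does not fix $L_x$ up to scaling.

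**Definition 2.1.** Let $A$ be an $m\times r$ matrix of rank $r\ge2$. Regard its rows $\ell_1,\dots,\ell_m$ as linear forms on $R^r$.

(i) $A$ is *irreducible* if its rows are pairwise independent and cannot be divided into two nonempty sets whose spans meet only in $0$.

(ii) $A$ *splits* if its rows lie in the union of two proper subspaces $E_1,E_2$ with $\dim E_1+\dim E_2\le r+1$.

(iii) $A$ *lies on a rational normal curve* if, in some basis,

$$\ell_i=\kappa_i(1,t_i,\dots,t_i^{r-1}),\qquad \kappa_i\ne0,\quad t_i\in R .$$

(iv) $A$ is *special* if (ii) or (iii) holds.

We use the same terms for finite spanning subsets of an $r$-dimensional space.

**Definition 2.2.** The map $f$ is *modelled on $A$* if, for every $x$, there are $a_i(x)>0$ such that

$$\operatorname{diag}(a_1(x),\dots,a_m(x))\,L_x=\operatorname{Im}A .$$

**Remark 2.1.**

(i) An irreducible matrix of rank 2 always lies on a rational normal curve.

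(ii) If $r\ge3$ and $m\le r+1$, then $A$ splits: let $E_1$ be the span of two rows and $E_2$ the span of the others.

(iii) For irreducible $A$, a splitting is a vertical 2-separation of the row matroid (Ref. 19). The set $\operatorname{sgn}\operatorname{Im}A$ is the set of covectors of its oriented matroid (Ref. 20).

A nonzero vector of a subspace is *elementary* if its support is minimal. We use the following theorem of the alternative (Ref. 21, Theorem 22.6). For a subspace $L$ and a vector $v$, we have $\operatorname{sgn}v\notin\operatorname{sgn}L$ if and only if some elementary $\lambda\in L^\perp$ satisfies

$$\lambda_iv_i\ge0\ \text{ for all } i,\qquad \lambda^Tv>0. \tag{2}$$

**Lemma 2.1.** Let $f:U\to R^m$ be of class $C^1$.

(i) If $f$ satisfies the null space condition on $U$, then, for every $x\in U$,

$$\{\operatorname{sgn}(f(y)-f(x)):y\in U\}=\operatorname{sgn}L_x .$$

(ii) If $f$ is modelled on a matrix, then every point has a neighborhood on which $f$ satisfies the null space condition.

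**Proof.** (i) One inclusion is (1). For the other, let $v\in X$ and $Z=\{i:\langle f_i'(x),v\rangle=0\}$. Choose $I\subset Z$ such that the $f_i'(x)$, $i\in I$, form a basis of the span of the $f_i'(x)$, $i\in Z$. The implicit function theorem gives a curve $y(t)$, with $y(0)=x$ and $y'(0)=v$, on which $f_i$ is constant for $i\in I$. By (1), $\phi(y(t),x)$ is annihilated by $f_i'(x)$ for $i\in I$, hence for $i\in Z$. So $f_i(y(t))=f_i(x)$ for $i\in Z$. For small $t>0$, the vector $f(y(t))-f(x)$ therefore has the signs of $f'(x)v$.

(ii) The supports and signs of the elementary vectors of $L_x^\perp$ do not depend on $x$. Let $\lambda$ be one of them, with support $C$, and let $j\in C$. Near the given point, $(f_i)_{i\in C\setminus\{j\}}$ is a submersion, and

$$f_j=\Phi\big((f_i)_{i\in C\setminus\{j\}}\big).$$

Here $\Phi$ is defined on an open box, and $\partial_i\Phi$ has the sign of $-\lambda_i/\lambda_j$.

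Let $v=f(y)-f(x)$, with $x,y$ in this neighborhood. If $\lambda_iv_i\ge0$ for $i\ne j$, then $\lambda_jv_j\le0$, with strict inequality unless all these products vanish. So (2) fails. There are finitely many supports $C$, and the assertion follows. □

**Lemma 2.2.** Let $f:R^n\to R^m$ be proper and $C^1$, and let it satisfy the null space condition near each point. Then the level sets of each $f_i$ are connected.

**Proof.** Each level set is an increasing union of sets $f^{-1}(\prod_i[b_i,c_i])$, so it suffices to prove that these are connected. Let $h_\nu$ run over the functions $f_i-c_i$ and $b_i-f_i$. Put $\mu=\max_\nu h_\nu$ and $K_t=\{\mu\le t\}$. The sets $K_t$ are compact.

Let $x,y\in K_0$. A decreasing intersection of compact connected sets is connected. Hence, there is a least $t\ge0$ such that $x,y$ lie in one component $C$ of $K_t$. Suppose that $t>0$.

Call $z\in C$ good if some $v$ satisfies $\langle h_\nu'(z),v\rangle<0$ whenever $h_\nu(z)=t$. The good points form an open subset of $C$, which contains $x$. Each good point is a limit of points with $\mu<t$. If $z$ is a limit of good points, then a neighborhood of $z$ on which (1) holds contains a point $z'$ with $\mu(z')<t$. The vector $\phi(z',z)$ shows that $z$ is good. So all points of $C$ are good.

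A partition of unity gives a continuous field $V$ of such vectors on $C$. For small $\varepsilon>0$, compactness shows that

$$z\mapsto z+\varepsilon\max(\mu(z),0)V(z)$$

maps $C$ into $\{\mu<t\}$. The image is compact and connected, and it contains $x$ and $y$. This contradicts the choice of $t$. □

## 3. Configurations That Are Not Special

In this section, $E$ is a real vector space of dimension $r\ge3$, and $\Gamma\subset E$ is a spanning set of $m$ pairwise independent vectors.

Given a subspace $F$ and a basis $e_1,\dots,e_n$ of a complement of $F$, we write

$$x=x_F+\sum_kx_ke_k,\qquad x_F\in F,\qquad \operatorname{supp}x=\{k:x_k\ne0\}.$$

**Lemma 3.1.** Assume that $\Gamma$ does not split and that $2\le\dim F<r$. Then $e_1,\dots,e_n$ can be chosen in $\Gamma$ so that some $x,y\in\Gamma$ have independent components $x_F,y_F$ and intersecting supports.

**Proof.** Start with any choice of the $e_k$ in $\Gamma$. Join two indices if they lie in the support of one vector of $\Gamma$, and let $K$ be a component of this graph. Suppose that the $F$-components of all vectors of $\Gamma$ whose supports meet $K$ lie on one line $Rh\subset F$. Then $\Gamma$ lies in the union of

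$$Rh+\operatorname{span}\{e_k:k\in K\}\qquad\text{and}\qquad F+\operatorname{span}\{e_k:k\notin K\},$$

and so it splits.

Hence, there is a sequence $x=z^0,z^1,\dots,z^N=y$ in $\Gamma$ such that consecutive supports intersect and $x_F,y_F$ are independent. Choose the $e_k$ and the sequence with $N$ least. Suppose that $N\ge2$. By minimality, $z^1_F=0$ and nonconsecutive supports are disjoint. Take

$$k\in\operatorname{supp}z^0\cap\operatorname{supp}z^1,\qquad j\in\operatorname{supp}z^1\cap\operatorname{supp}z^2,$$

and replace $e_k$ by $z^1$. This changes neither the $F$-components nor the coordinates of $z^2,\dots,z^N$. The new $j$th coordinate of $x$ is $-x_kz^1_j/z^1_k\ne0$. So $z^1$ can be removed from the sequence, a contradiction. □

**Theorem 3.1.** Compare Refs. 16 and 17. Assume that $\Gamma$ is not special. Let $c:E\to\Lambda^2E$ be linear, with

$$x\wedge c(x)=0,\qquad \forall x\in\Gamma. \tag{3}$$

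Then there is $\theta\in E$ such that $c(x)=\theta\wedge x$ for all $x\in E$.

**Proof.** By (3), $c(x)=\theta_x\wedge x$ for each $x\in\Gamma$ and some $\theta_x\in E$. We may subtract from $c$ any map $x\mapsto\theta\wedge x$.

*Case 1: Some $r$ vectors of $\Gamma$ are dependent.* We first record two identities. Let $F$ be a subspace with $c(F)\subset\Lambda^2F$, and let $e_k\in\Gamma$ be a basis of a complement $E'$. Write

$$c(e_k)=\Big(h_k+\sum_{j\ne k}q_{kj}e_j\Big)\wedge e_k,\qquad h_k\in F.$$

For $x\in\Gamma$, the components of (3) in $\Lambda^2F\otimes E'$ and in $F\otimes\Lambda^2E'$ give

$$x_k\,[c(x_F)-h_k\wedge x_F]=0, \tag{4}$$

$$(x_kq_{kj}-x_jq_{jk})\,x_F=x_jx_k(h_k-h_j),\qquad j\ne k. \tag{5}$$

Let $C\subset\Gamma$ be a minimal dependent set with $|C|\le r$, and put $F=\operatorname{span}C$. Then $2\le\dim F<r$. Apply $c$ to the relation $\sum_{x\in C}\lambda_xx=0$, and contract with a linear form $\xi$ that vanishes on $F$. We get

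$$\sum_{x\in C}\lambda_x\xi(\theta_x)x=0.$$

The relation on $C$ is unique up to a factor, so the $\theta_x$, $x\in C$, are congruent modulo $F$. After subtracting one of them, we have $c(F)\subset\Lambda^2F$.

Choose $e_k,x,y$ by Lemma 3.1, and take $k$ in both supports. By (4), after subtracting $z\mapsto h_k\wedge z$ from $c$, we have $c(x_F)=c(y_F)=0$. Thus, we may assume that $\dim\ker c\ge2$.

Now let $F=\ker c$, and suppose that $F\ne E$. Apply Lemma 3.1 again, and put

$$S=\operatorname{supp}x\cap\operatorname{supp}y\ne\emptyset .$$

For $k\in S$, (4) gives $h_k\wedge x_F=h_k\wedge y_F=0$, so $h_k=0$. If $k\in S$ and $j\notin S$, then $x_j=0$ or $y_j=0$, and (5) gives $q_{kj}=0$. If $j,k\in S$, then (5) gives $x_kq_{kj}=x_jq_{jk}$. Consequently,

$$c\Big(\sum_{k\in S}x_ke_k\Big)=\sum_{j,k\in S,\ j\ne k}x_kq_{kj}\,e_j\wedge e_k=0 .$$

This is a vector of $\ker c$ outside $F$, a contradiction. So $c=0$.

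*Case 2: Any $r$ vectors of $\Gamma$ are independent.* By Remark 2.1(ii), $m\ge r+2$. Take a basis $e_1,\dots,e_r$ of $E$ in $\Gamma$, and write

$$c(e_k)=\sum_{j\ne k}q_{kj}e_j\wedge e_k .$$

The other vectors $x$ of $\Gamma$ have no zero coordinate. Let $v_i\in R^{m-r}$ list the numbers $1/x_i$. The $v_i$ are pairwise independent, since $x_iy_j\ne x_jy_i$ for two such vectors $x\neq y$ and for $i\ne j$. The coefficient of $e_i\wedge e_j\wedge e_k$ in (3), divided by $x_ix_jx_k$, gives

$$(q_{ji}-q_{ki})v_i+(q_{kj}-q_{ij})v_j+(q_{ik}-q_{jk})v_k=0. \tag{6}$$

Suppose that the $v_i$ span only a plane. Then $1/x_i=\sigma_i(w_x)$, where $w_x\in R^2$ and the $\sigma_i$ are pairwise independent linear forms on $R^2$. The products $\prod_{j\ne i}\sigma_j$ form a basis of the binary forms of degree $r-1$. Every vector of $\Gamma$, including each $e_i$, is proportional to

$$\sum_i\Big(\prod_{j\ne i}\sigma_j(w)\Big)e_i$$

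for some $w\ne0$. Choose coordinates on $R^2$ in which each of these finitely many $w$ is proportional to some $(1,t)$. This places $\Gamma$ on a rational normal curve, which is excluded.

So the $v_i$ span at least three dimensions. Let $i,j,k$ be distinct. If $v_i,v_j,v_k$ are independent, (6) gives $q_{ik}=q_{jk}$. Otherwise, take $v_l$ outside their plane. Applying (6) to $(i,l,k)$ and $(j,l,k)$ gives $q_{ik}=q_{lk}=q_{jk}$. Thus, $q_{ik}=\theta_k$ does not depend on $i$, and $\theta=\sum_k\theta_ke_k$ is the required vector. □

## 4. Hidden Pseudo-Linearity

We consider representations

$$f_i=\psi_i\circ\ell_i\circ g,\qquad i=1,\dots,m, \tag{7}$$

where $g$ is a $C^2$ submersion into $R^r$ and each $\psi_i$ is a $C^2$ function on an open interval, with $\psi_i'>0$. A map of this form is pseudo-linearizable, with parallel level hyperplanes.

**Theorem 4.1.** Let $A$ be irreducible and not special. Let $f:X\to R^m$ be a $C^2$ map modelled on $A$. Then there is a $C^2$ submersion $g:X\to R^r$ with the following properties.

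(i) Near each point, (7) holds for suitable $\psi_i$.

(ii) If all level sets of each $f_i$ are connected, then (7) holds on $X$, with $\psi_i$ defined on $J_i=\ell_i(g(X))$.

(iii) If $X=R^r$ and $f$ is proper, then (ii) applies, and $g$ is a diffeomorphism onto the open polyhedron

$$\Omega=\{u\in R^r:\ell_i(u)\in J_i,\ i=1,\dots,m\}.$$

**Proof.** We have $r\ge3$ by Remark 2.1(i). After reordering the components and changing the basis of $R^r$, we may assume that the first $r$ rows of $A$ form the identity matrix. Put $\omega_i=a_i\,df_i$. Definition 2.2 says that $\omega_1,\dots,\omega_r$ are independent and that

$$\omega_i=\sum_{j=1}^rA_{ij}\omega_j,\qquad i=1,\dots,m. \tag{8}$$

Thus, $u=(f_1,\dots,f_r)$ is a submersion, and locally each $f_i$ is a $C^2$ function of $u$ on a box. In these variables, (8) reads

$$a_i\,\partial f_i/\partial u_j=A_{ij}a_j .$$

By irreducibility, the graph that joins $i$ to $j$ when $A_{ij}\ne0$ is connected. Normalize $a_1=1$. Then the $a_i$ are uniquely determined, and locally they are $C^1$ functions of $u$.

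Fix a point of the box. There, the forms $\omega_i$ are the images of the rows of $A$ under a linear isomorphism. Define a linear map $c$ by $c(\omega_j)=d\omega_j$ for $j\le r$. Since the coefficients in (8) are constant,

$$c(\omega_i)=d\omega_i=d\log a_i\wedge\omega_i,\qquad i=1,\dots,m.$$

So (3) holds. Theorem 3.1 gives a covector $\theta$, necessarily unique, such that

$$d\omega_i=\theta\wedge\omega_i,\quad\text{that is,}\quad (d\log a_i-\theta)\wedge df_i=0,\qquad i=1,\dots,m. \tag{9}$$

Taking $i=1$ shows that $\theta=h\,du_1$ for a function $h$. For $j=2,3$, (9) shows that $a_j$ depends only on $(u_1,u_j)$ and that $h=\partial\log a_j/\partial u_1$. Hence, $h$ is continuous and depends only on $u_1$. So $\theta$ has local $C^1$ primitives.

By uniqueness, these local forms define one form $\theta$ on $X$. Since $X$ is simply connected, $\theta=d\rho$ for a $C^1$ function $\rho$. By (9), the $C^1$ forms $e^{-\rho}\omega_j$ are closed. Let $g_j$ be their primitives for $j\le r$. Then $g=(g_1,\dots,g_r)$ is a $C^2$ submersion, and (8) gives

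$$d(\ell_i\circ g)=e^{-\rho}a_i\,df_i,\qquad i=1,\dots,m. \tag{10}$$

It follows that, locally, $\ell_i\circ g=\chi_i\circ f_i$, with $\chi_i\in C^2$ and $\chi_i'>0$. This proves (i). If the level sets of $f_i$ are connected, then (10) shows that $\ell_i\circ g$ is constant on each of them. So $\chi_i$ is defined on the whole interval $f_i(X)$, which proves (ii).

In case (iii), the level sets are connected by Lemmas 2.1(ii) and 2.2. Hence, $f=p\circ g$, where $p_i=\psi_i\circ\ell_i$ is continuous on $\Omega$. For compact $K\subset\Omega$, the closed set $g^{-1}(K)$ lies in the compact set $f^{-1}(p(K))$. So $g:R^r\to\Omega$ is a proper local diffeomorphism, hence a covering. Since $\Omega$ is convex, $g$ is a diffeomorphism. □

**Example 4.1.** In Example 2.2, let $F$ be $C^2$. Assume that no minor of $B$ vanishes and that the matrix $(1/B_{ij})$ has rank at least 3. Any $r$ rows of $\binom IB$ are independent and $m\ge r+3$, so this matrix is irreducible and does not split. If it lay on a rational normal curve, Lagrange interpolation would give

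$$1/B_{ij}=\kappa_i'\kappa_j''(t_{r+i}-t_j),$$

a matrix of rank at most 2. So Theorem 4.1(iii) applies, and on all of $R^r$,

$$F_i(x)=\psi_i\Big(\sum_jB_{ij}\chi_j(x_j)\Big)$$

for increasing functions $\psi_i,\chi_j$.

For the converse, we must exclude all pseudo-linear representations, including those with nonparallel level hyperplanes. We use the following continuation property.

**Lemma 4.1.** Let $p_1,\dots,p_N$ be $C^2$ pseudo-linear functions near $y_0\in R^r$, $r\ge2$. Let $s$ be a $C^1$ function with $s(y_0)=0$. Assume that $p_1'(y_0),\dots,p_N'(y_0),s'(y_0)$ are pairwise independent. If $\sum_ip_i$ is constant on $\{s<0\}$ near $y_0$, then it is constant near $y_0$.

**Proof.** Choose a two-dimensional subspace $\Pi$ on which the $N+1$ derivatives remain pairwise independent. Take coordinates $(\xi,\eta)$ along $\Pi$ with $\partial_\eta p_i(y_0)\ne0$ for all $i$. We work in a small ball $W$ about $y_0$ on which these properties persist and the sum is constant on $W^-=W\cap\{s<0\}$.

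On a plane parallel to $\Pi$, put

$$\gamma_i=\partial_\eta p_i,\qquad w_i=\partial_\xi p_i/\partial_\eta p_i,\qquad M_k=\sum_i\gamma_iw_i^k .$$

The $w_i$ are distinct at each point. The level curves of $p_i$ are straight, with direction $(1,-w_i)$, so $\partial_\xi w_i=w_i\partial_\eta w_i$. Also, $\partial_\xi\gamma_i=\partial_\eta(\gamma_iw_i)$. Hence,

$$\partial_\xi M_k=\partial_\eta M_{k+1},\qquad k\ge0.$$

In $W^-$, we have $M_0=0$, and therefore $\partial_\eta^kM_k=0$ in the sense of distributions. Since $M_k$ is continuous, it is locally a polynomial in $\eta$ for each fixed $\xi$.

The map $(\gamma,w)\mapsto(M_0,\dots,M_{2N-1})$ has a nonsingular Jacobian: up to the nonzero factors $\gamma_i$, this is a confluent Vandermonde matrix. So $\gamma_i$, $w_i$, and $p_i$ are real analytic in $\eta$ on each segment $\xi=\xi_0$ in $W^-$.

Along the level segments, we have

$$p_i\big(\xi,\ \eta-(\xi-\xi_0)w_i(\xi_0,\eta)\big)=p_i(\xi_0,\eta).$$

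Differentiating in $\eta$ shows that the analytic substitution on the left is locally invertible. Thus, within its plane, $p_i$ is analytic near every point of a level segment in $W$ that meets $W^-$.

In $y_0+\Pi$, the $N$ level segments through $y_0$ cross $\{s=0\}$ transversally, so they meet $W^-$. The same holds for the segments through each point of a smaller ball $W'$ about $y_0$. Hence, $\sum_ip_i$ is analytic on each disk $W'\cap(y+\Pi)$. For $y$ near $y_0$, this disk meets $W^-$, and the assertion follows. □

**Theorem 4.2.** Let $A$ be irreducible and special. Then there is a $C^\infty$ map $f:R^r\to R^m$ that is modelled on $A$, satisfies the null space condition on $R^r$, and is not pseudo-linearizable at $0$.

**Proof.** It suffices to construct, near $0$, a smooth map $f$ modelled on $A$, a nonzero linear form $s$, and a vector $\lambda$ such that:

(a) $s$ and the $f_i'(0)$ with $\lambda_i\ne0$ are pairwise independent;

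(b) $\sum_i\lambda_if_i$ is constant on $\{s<0\}$, but on no neighborhood of $0$.

Indeed, $f$ has rank $r$, so the submersion $g$ in a pseudo-linear representation would be a local diffeomorphism. Lemma 4.1, applied to the nonzero functions $\lambda_if_i\circ g^{-1}$, would contradict (b). By Lemma 2.1(ii), $f$ satisfies the null space condition on a small ball about $0$. Composing $f$ with a diffeomorphism of $R^r$ onto this ball that fixes $0$ gives the required map.

Fix a smooth nondecreasing function $\beta$ that vanishes exactly on $(-\infty,0]$.

*Case 1: $A$ splits.* Divide the rows into sets $I_1,I_2$ whose spans $E_1,E_2$ are proper and have dimension sum at most $r+1$. By irreducibility, $E_1\cap E_2$ is a line $Rs$. Both spans then have dimension at least 2.

The rows in $I_1$ that are not proportional to $s$ still have $s$ in their span. Otherwise, their span would meet $E_2$, which contains all remaining rows, only in $0$. The same holds for $I_2$. So there is $\lambda$, vanishing on any row proportional to $s$, such that

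$$\sum_{i\in I_1}\lambda_i\ell_i=s=-\sum_{i\in I_2}\lambda_i\ell_i .$$

Choose $e\in R^r$ with $s(e)=1$, and put

$$f_i(x)=\ell_i(x),\quad i\in I_1,\qquad f_i(x)=\ell_i\big(x+\beta(s(x))e\big),\quad i\in I_2 .$$

At a given point, write $b=\beta'(s(x))\ge0$. Define $T$ to be the identity on $E_1$, and put

$$T\ell=(\ell+b\,\ell(e)s)/(1+b),\qquad \ell\in E_2 .$$

The two definitions agree on $s$. The map $T$ carries each $E_k$ onto itself, so it is an automorphism of $E_1+E_2$. Each $f_i'(x)$ is a positive multiple of $T\ell_i$. Thus, $f$ is modelled on $A$. Finally, $f_i'(0)=\ell_i$ and $\sum_i\lambda_if_i=-\beta(s)$, which gives (a) and (b).

*Case 2: $A$ lies on a rational normal curve.* The $t_i$ are distinct, and $m\ge r+1$. By a translation of the parameter, we may assume that all $t_i>0$. Use variables $(u_0,\dots,u_{r-2},s)$ near $0$, and put

$$Q(t)=t^{r-1}+1+\sum_{j=0}^{r-2}u_jt^j,\qquad H_i(s)=\exp\int_0^s\frac{\beta(\sigma)}{\sigma+t_i}\,d\sigma,$$

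$$f_i=\kappa_i\,(s+t_i)\,Q(t_i)\,H_i(s).$$

Then $df_i=\kappa_iH_i(s)P(t_i)$, where

$$P(t)=(s+t)\sum_{j=0}^{r-2}t^j\,du_j+(1+\beta(s))Q(t)\,ds .$$

Near $0$, we have $Q(-s)\ne0$. So $(du,ds)\mapsto P$ is an isomorphism onto the polynomials of degree at most $r-1$. Hence, $f$ is modelled on $A$, with $a_i=1/H_i$. Property (a) follows, since the coefficient of $du_0$ in $f_i'(0)$ is $\kappa_it_i\ne0$.

Let $\lambda$ be the relation, unique up to a factor, among the first $r+1$ rows of $A$. For $s<0$, all $H_i$ equal 1, and $(s+t)Q(t)$ is monic of degree $r$. So $\sum_i\lambda_if_i$ is constant there.

If this sum were constant near $0$, then $(\lambda_iH_i(s))_i$ would also be a relation among these rows. This would force $H_1(s)=\dots=H_{r+1}(s)$. For $s>0$, that is false, because the integral is strictly decreasing in $t_i$. This proves (b). □

Theorems 4.1 and 4.2 give the classification.

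**Corollary 4.1.** For an irreducible matrix $A$ of rank $r\ge2$, the following are equivalent:

(i) every $C^2$ map on a Banach space that is modelled on $A$ and satisfies the null space condition is pseudo-linearizable at every point;

(ii) every such map has the form (7) near every point;

(iii) $A$ neither splits nor lies on a rational normal curve.

## 5. Sign Patterns and a Vector Variational Inequality

The hypothesis on $L_x$ can sometimes be replaced by information about which criteria can rise and fall together. We say that $f:X\to R^m$ *has the patterns of $A$* if

$$\{\operatorname{sgn}(f(y)-f(x)):y\in X\}=\operatorname{sgn}\operatorname{Im}A,\qquad \forall x\in X .$$

We call $A$ *projectively unique* if every subspace $L$ with $\operatorname{sgn}L=\operatorname{sgn}\operatorname{Im}A$ is a positive diagonal scaling of $\operatorname{Im}A$.

**Theorem 5.1.** For an irreducible matrix $A$ of rank $r\ge2$, the following are equivalent:

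(i) every $C^2$ map on a Banach space that satisfies the null space condition and has the patterns of $A$ has the form (7) near every point;

(ii) $A$ is projectively unique, $r\ge3$, and $A$ does not split.

**Proof.** Assume (i). If $\operatorname{sgn}L=\operatorname{sgn}\operatorname{Im}A$, apply (i) to a linear map onto $L$. Differentiating (7) shows that $L$ is a positive diagonal scaling of $\operatorname{Im}A$. So $A$ is projectively unique. By Lemma 2.1(i), the maps of Theorem 4.2 have the patterns of $A$. Hence, $A$ is not special, and (ii) follows.

Assume (ii), and suppose that $A$ lies on a rational normal curve. Then its maximal minors are nonzero. Their signs determine the signs of the elementary vectors of $(\operatorname{Im}A)^\perp$. By the alternative (2), all $r$-dimensional subspaces near $\operatorname{Im}A$ have the same sign set.

These subspaces form a manifold of dimension $r(m-r)$, while the diagonal scalings of $\operatorname{Im}A$ depend on at most $m-1$ parameters. By Remark 2.1(ii), $m\ge r+2$, so

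$$r(m-r)-(m-1)=(r-1)(m-r-1)>0 .$$

This contradicts projective uniqueness. Thus, $A$ is not special. By Lemma 2.1(i) and projective uniqueness, each map in (i) is modelled on $A$, and Theorem 4.1 applies. □

**Example 5.1.** Let $A=\binom IB$, where $B=B(2,2,1)$ and

$$B(a,b,c)=\begin{pmatrix}0&1&1&a\\1&0&1&1\\1&c&0&1\\b&1&1&0\end{pmatrix}.$$

This represents the matroid $P_8$ of Ref. 19. Each column of $B$ has three nonzero entries, each nontrivial combination of two columns has at least two, and $\det B=-4$. So a hyperplane contains at most four of the eight rows of $A$, and a two-dimensional subspace contains at most three. Hence, $A$ does not split, and it is irreducible.

A subspace with the same sign set is the graph of a matrix with the same entry signs and the same vanishing minors as $B$. Using the two vanishing minors of order 2, we can scale that matrix to some $B(a,b,c)$ with $a,b,c>0$. Three of the vanishing minors of order 3 give

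$$ac=1+c,\qquad bc=1+c,\qquad ab=a+b .$$

So $(a,b,c)=(2,2,1)$, and $A$ is projectively unique.

By Theorem 5.1, eight $C^2$ functions that satisfy the null space condition and have these patterns locally obey the linear relations of $A$, after an increasing transformation of each. The coefficients 2 are forced by the signs.

Finally, let $1\le k\le m$, let $S_i$ be closed intervals, and put

$$K=\{x:f_i(x)\in S_i,\ k<i\le m\}.$$

This covers inequality and equality constraints. Consider the generalized vector variational inequality of Ref. 5 with the cone $R^k_+$:

$$\text{(GVVI)}\qquad \text{find }x\in K,\quad \big(\langle f_i'(x),\phi(y,x)\rangle\big)_{i\le k}\notin-\operatorname{int}R^k_+,\quad \forall y\in K .$$

**Corollary 5.1.** Let $f:R^r\to R^m$ be a proper $C^2$ map modelled on an irreducible matrix that is not special. Take $g$ from Theorem 4.1, and put

$$\phi(y,x)=g'(x)^{-1}(g(y)-g(x)).$$

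Then (1) holds on $R^r$ with this $C^1$ kernel and with $C^1$ factors $\alpha_i$. The set $g(K)$ is defined by finitely many linear inequalities, some possibly strict. For $x\in K$, the following are equivalent:

(i) $x$ solves (GVVI);

(ii) $x$ is a weak minimum of $(f_1,\dots,f_k)$ on $K$;

(iii) $g(x)$ is a weak minimum of the linear map $(\ell_1,\dots,\ell_k)$ on $g(K)$.

**Proof.** Put $u=g(x)$ and $v=g(y)$. By (7),

$$\langle f_i'(x),\phi(y,x)\rangle=\psi_i'(\ell_i(u))\,\ell_i(v-u).$$

So (1) holds with

$$\alpha_i(x,y)=\frac1{\psi_i'(\ell_i(u))}\int_0^1\psi_i'\big(\ell_i(u+t(v-u))\big)\,dt>0 .$$

Thus, $f_i(y)-f_i(x)$, $\langle f_i'(x),\phi(y,x)\rangle$, and $\ell_i(v-u)$ have the same sign, which proves the equivalences. The set $g(K)$ consists of the $u\in\Omega$ for which $\ell_i(u)$ lies in the interval $\psi_i^{-1}(S_i)$ for all $i>k$. □

## 6. Conclusions

For $C^2$ maps modelled on an irreducible matrix, the null space condition forces local pseudo-linearity after a change of variables exactly when the matrix neither splits nor lies on a rational normal curve. In that case, the level hyperplanes can be made parallel. For proper maps on $R^r$, the representation is then global, and the associated multi-objective problem and variational inequality become linear. We also determined the irreducible sign patterns that fix the local form (7).

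Two questions remain open here. One is whether Theorem 4.1 holds for $C^1$ maps. The other is which sign patterns force pseudo-linearizability when they are realized by several subspaces that are not diagonal scalings of one another.
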